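\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Ly}{\mathsf{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Long-Time Phase Diagram of Dropout for Shallow and Deep Networks in the Mean-Field Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

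\begin{document}
\maketitle

\begin{abstract}
Over a bounded training horizon, dropout with a constant learning rate is known to act on a large mean-field network as random gradient masking (RaM), and its penalty is invisible. We determine what happens after the network has reached a stable interpolator of the data. For a smooth network with $n$ units, including ResNets of any shape, the equivalence with RaM holds for $o(n)$ steps and no longer. On the scale of $n$ steps, and at any fixed depth, the units converge to independent copies of an explicit McKean--Vlasov diffusion that is constrained to fit the data. Its drift contains the dropout penalty and a curvature term, and its temperature is $\theta=\tau(1-q)/q$, where $\tau$ is the learning rate and $q$ the keep rate. Neither $\tau$ nor $1-q$ has to vanish. In a teacher--student problem, we deduce that dropout brings the long-run average test error down to at most $2\theta$, while gradient descent and RaM stay above a positive constant that does not depend on the learning rate.
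\end{abstract}

\section{Introduction}

Dropout~\cite{srivastava} trains a neural network with a fresh random subset of its units switched off at every step. Its benefits are usually attributed to the penalty that appears when the loss is averaged over the masks~\cite{arora}, and to the noise that the masks add to the gradient~\cite{wei,zhangxu,sme}.

Recent work has cast doubt on both explanations for large models. Chizat, Marion and Yesbay~\cite{cmy} classified the limits of dropout for two-layer networks in the mean-field scaling. In their phase diagram the penalty requires a learning rate of order at most $1/\text{width}$. With a constant learning rate and keep rate, dropout has the same limit as \emph{random gradient masking} (RaM), which computes the exact gradient and applies it to a random subset of the units. Maass and Chizat~\cite{mc} extended this equivalence to deep ResNets.

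These theorems concern a horizon that stays bounded as the network grows. They cannot describe all of training, because every interpolator of the data is a fixed point of RaM, while dropout does not come to rest there. Moreover, the number of steps is often larger than the width. The MNIST experiment in~\cite{cmy} runs $40{,}000$ steps at width $4{,}000$, and the curves of the two methods match only in its early part. It is thus natural to ask how long the equivalence lasts, what replaces it, and whether the difference matters for generalization.

Motion along a set of minimizers is well understood for a model of \emph{fixed size} and a vanishing noise, following Katzenberger~\cite{katzenberger}; see~\cite{blanc,damian,lwa}. The closest result of this kind is due to Shalova, Schlichting and Peletier~\cite{ssp}. They send both the learning rate and the dropout rate to zero and obtain a deterministic constrained gradient flow. Generalization under dropout has also been analyzed in the kernel regime~\cite{mianjy}, and for online learning with finitely many hidden units~\cite{mori}. None of these works treats the long-time behavior of a mean-field network with constant hyperparameters.

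\paragraph{Contributions.}
We answer the three questions above for smooth networks with $n\to\infty$ units, trained on the squared loss.
\begin{itemize}
\item Theorem~\ref{thm:main}, our main result, identifies the limit of dropout on the scale of $n/\theta$ steps, where $\theta=\tau(1-q)/q$. It covers constant hyperparameters, as well as the scalings of~\cite{cmy} in which the penalty had disappeared, and it applies to networks of any fixed depth. The penalty is present in every phase.
\item Theorem~\ref{thm:threshold} shows that dropout and RaM are equivalent over $J_n$ steps if and only if $J_n=o(n)$. Here depth and width may grow together at arbitrary rates.
\item Theorem~\ref{thm:gen} gives a learning problem, analyzed from random initialization, in which dropout has a smaller test error than both RaM and gradient descent. The gap does not close as $n\to\infty$.
\end{itemize}

The mechanism is as follows. The masks perturb the output by $O(n^{-1/2})$, so each unit receives a kick of this size at every step. Part of the kick is common to all units, and later steps undo it because it changes the training residual. The other part is multiplied by the unit's own centered mask. It hardly changes the residual, so it is never undone, and $n$ such kicks add up to a Brownian motion.

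Katzenberger's theorem does not apply here, because the dimension diverges and the masks are not small perturbations. We use instead the perturbed test function method of~\cite{psv,kushner}, on functions of a few units and of the empirical measure. The main steps are a one-step expansion that is uniform in the size of the network (Lemma~\ref{lem:step}) and the construction of two explicit correctors that remove the fast residual (Proposition~\ref{prop:avg}).

\section{Setup}

\paragraph{Networks as functions of a measure.}
Let $\mathcal M$ be the set of finite nonnegative measures on $\RR^p$, and let $|\mu|$ denote total mass. An \emph{observable} with $\ell\ge0$ \emph{marked points} is a function $\Psi(x,\mu)$ on $(\RR^p)^\ell\times\mathcal M$. We call it \emph{smooth} if there are continuous functions $\delta^j\Psi$ on $(\RR^p)^{\ell+j}\times\mathcal M$, with $\delta^0\Psi=\Psi$, such that for all $j\geq0$
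\begin{equation}\label{eq:flat}
\delta^j\Psi(x,\nu)-\delta^j\Psi(x,\mu)=\int_0^1\!\!\int\delta^{j+1}\Psi\big(x,x',\mu+t(\nu-\mu)\big)\,\d(\nu-\mu)(x')\,\d t,
\end{equation}
and each $\delta^j\Psi$ has spatial derivatives of all orders $\geq 0$, each bounded by $Ce^{C|\mu|}$ for some $C$. A family is \emph{uniformly smooth} if its members share these constants. By the chain and product rules, smoothness is preserved by products, by differentiation, by composition with $C_b^\infty$ functions, and by integration of a marked point against $\mu$.

A network with weights $x^1,\dots,x^n\in\RR^p$ has outputs $f(\mu)=(f_a(\mu))_{a=1}^m$ on the training inputs $z_1,\dots,z_m$, where $\mu=\frac1n\sum_i\delta_{x^i}$. The labels are $y\in\RR^m$ and the \emph{residual} is $r(\mu)=f(\mu)-y$.

\begin{assumption}[Regularity]\label{ass:f}
Each $f_a$ is a smooth observable without marked points.
\end{assumption}

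We write $\phi_a=\delta f_a$ and $v_a(x,\mu)=\nabla_x\phi_a(x,\mu)$. There are two main examples.

\emph{Two-layer networks.} Here $f_a(\mu)=\int\phi_a\,\d\mu$ with $\phi_a\in C_b^\infty(\RR^p)$. This is the model of~\cite{cmy}, with more derivatives.

\emph{ResNets.} Split the $n$ units into $L$ layers. Given a block $g\in C_b^\infty$, set $u_0=z_a$ and
\[
u_l=u_{l-1}+\frac1n\sum_{i\in\text{layer }l}g(u_{l-1},x^i),
\]
and let $f_a$ be a fixed linear form of $u_L$. This is the scaling of~\cite{mc}. To express it through a single measure, append the layer index $t$ to the weights of each unit and write $u_l=u_{l-1}+\int\chi(t-l)g(u_{l-1},x)\,\d\mu(t,x)$. Here $0\le\chi\le1$ is smooth, supported in $(-\frac12,\frac12)$ and equal to $1$ near $0$. The coordinate $t$ has zero gradient, so it never moves.

These networks are smooth \emph{uniformly in $L$}. Indeed, let $\partial$ be a spatial derivative of $\delta^j$ with $j\geq1$, let $m_l=\int\chi(t-l)\,\d\mu$, and let $j_l$ count the marked points with $|t-l|<\frac12$. Then
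\[
|\partial u_l|\le(1+Cm_l)|\partial u_{l-1}|+(m_l+j_l)\,\mathrm{poly},
\]
where $\mathrm{poly}$ is a fixed polynomial in the sizes of derivatives of $\delta^{j'}u_{l-1}$ with $j'<j$. Since $\sum_l m_l\le|\mu|$ and $\sum_lj_l\le j$, the bound $Ce^{C|\mu|}$ follows from Gr\"onwall's lemma and induction on $j$.

\paragraph{Dropout.}
At step $k$, unit $i$ receives a mask $\zeta^i_{k,a}$ for sample $a$. It equals $1/q$ with probability $q$, and $0$ otherwise. Masks are independent across steps and units. Across samples they are either shared, as in~\cite{cmy}, or independent, as in most implementations. We denote their $m\times m$ correlation matrix by $R$. It is the all-ones matrix in the first case and the identity in the second.

\paragraph{GD-dropout and RaM.}
Let $\mu_k=\frac1n\sum_i\delta_{X^i_k}$ and $\mu_k^a=\frac1n\sum_i\zeta^i_{k,a}\delta_{X^i_k}$. A gradient step on $\frac12\sum_ar_a(\mu_k^a)^2$ with the mean-field learning rate $n\tau$ reads
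\begin{equation}\label{eq:dropout}
X^i_{k+1}=X^i_k-\tau\sum_a\zeta^i_{k,a}\,r_a(\mu_k^a)\,v_a(X^i_k,\mu_k^a).
\end{equation}
RaM uses the same initialization and masks, but evaluates the gradient on the full network:
\begin{equation}\label{eq:ram}
\tilde X^i_{k+1}=\tilde X^i_k-\tau\sum_a\zeta^i_{k,a}\,r_a(\tilde\mu_k)\,v_a(\tilde X^i_k,\tilde\mu_k),\qquad \tilde\mu_k=\frac1n\sum_i\delta_{\tilde X^i_k}.
\end{equation}
Plain gradient descent (GD) is~\eqref{eq:ram} with $\zeta\equiv1$. The initial weights are independent of the masks and exchangeable. Exchangeability can always be arranged by numbering the units in random order, so $X^1$ is a typical unit.

\section{Main result: characterization of the long-time limits}

\subsection{Notation for the slow dynamics}

We allow $\tau=\tau_n>0$ and $q=q_n$ to depend on $n$, and set
\[
\theta_n=\tau_n\frac{1-q_n}{q_n},\qquad \eps_n=\frac{1-q_n}{nq_n},\qquad h_n=\tau_n\eps_n=\frac{\theta_n}{n}.
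\]
The variance of the masked output is of order $\eps_n$. One step will last $h_n$ units of \emph{slow time}.

\begin{assumption}[Scalings]\label{ass:hp}
The sequences $\tau_n$ and $\theta_n$ have finite limits $\tau,\theta\ge0$. Moreover $nq_n\to\infty$ and $\limsup q_n<1$.
\end{assumption}

The effective learning rate $\tau_n/q_n=\tau_n+\theta_n$ then converges to $\alpha=\tau+\theta$. On probability measures we use the distance
\[
\dist(\mu,\nu)=\sup\Big\{\int\psi\,\d(\mu-\nu)\;:\;\psi\in C_b^\infty,\ \|\psi\|_{C^2}\le1\Big\}.
\]
Mollification shows that it lies, up to constants, between the bounded-Lipschitz distance and its square. So it is complete and metrizes weak convergence. By~\eqref{eq:flat}, smooth observables are Lipschitz for $\dist$. We need four more definitions.

\begin{enumerate}
\item The tangent kernel, the output covariance and the \emph{dropout penalty} are
\[
K_{ab}(\mu)=\int v_a\cdot v_b\,\d\mu,\qquad \Sigma_{ab}(\mu)=R_{ab}\int\phi_a\phi_b\,\d\mu,\qquad P(\mu)=\tfrac12\tr\Sigma(\mu).
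\]
Let $\Ss_\gamma$ be the set of probability measures with $K\succeq\gamma I$ and $\tau K\preceq(2-\gamma)I$. A measure is \emph{stable} if it belongs to $\Ss_\gamma$ for some $\gamma>0$. It is an \emph{interpolator} if $r(\mu)=0$.

\item At a stable measure, the operator $\Ly U=KU+UK-\tau KUK$ is self-adjoint and positive definite for the Frobenius product $U:U'$. Define
\begin{equation}\label{eq:S}
\Lambda=\Ly^{-1}\Sigma,\qquad \Gamma=\tau K\Lambda K,\qquad S=\Sigma+\Gamma=K\Lambda+\Lambda K.
\end{equation}
If $\tau>0$ then $\Lambda=\tau\sum_{j\ge0}(I-\tau K)^j\Sigma(I-\tau K)^j$, and if $\tau=0$ then $S=\Sigma$. In both cases $S\succeq\Sigma\succeq0$, and the entrywise product $R\circ S$ is positive semidefinite.

\item A vector field $v(x,\mu)$ and a matrix field $A(x,\mu)$ act on observables by
\[
D_v\Psi=\sum_{j\le\ell}v(x_j)\cdot\nabla_{x_j}\Psi+\int v\cdot\nabla\delta\Psi\,\d\mu,\qquad
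L_A\Psi=\sum_{j\le\ell}A(x_j):\nabla^2_{x_j}\Psi+\int A:\nabla^2\delta\Psi\,\d\mu .
\]
Under the integrals, derivatives act on the integrated point. We often omit the argument $\mu$, and we write $D_a=D_{v_a}$. Note that $D_ar_b=K_{ab}$.

\item At a stable measure, the coefficients of the limit are
\begin{equation}\label{eq:coef}
\begin{aligned}
V^0&=-\nabla\delta P-\tau\sum_{a,b}(\Lambda K)_{ab}\,D_av_b,&\qquad A&=\theta\sum_{a,b}R_{ab}S_{ab}\,v_a\otimes v_b,\\
V&=V^0-\sum_a\lambda_av_a,&\lambda&=K^{-1}\big(D_{V^0}+\tfrac12L_A\big)f .
\end{aligned}
\end{equation}
Its generator is $\Gg=D_V+\frac12L_A$. The multiplier $\lambda$ is chosen so that $\Gg f=0$.
\end{enumerate}
For a two-layer network, $\nabla\delta P=\sum_a\phi_a\nabla\phi_a$ and $D_av_b=\nabla^2\phi_b\nabla\phi_a$.

\subsection{Main result}

We call \emph{first stage} the part of training in which $k\tau_n$ is bounded. Our theorem starts where this stage ends.

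\begin{assumption}[The first stage fits the data]\label{ass:first}
There is a stable interpolator $\rho_0$ such that $\lim_{t\to\infty}\limsup_{n\to\infty}\E\dist(\mu_{\lfloor t/\tau_n\rfloor},\rho_0)=0$.
\end{assumption}

For two-layer networks, this says that the limit dynamics of~\cite{cmy} converges to a stable interpolator. With constant hyperparameters, it holds when the initial law is stable and the initial residual is small enough (Lemma~\ref{lem:first}). Section~\ref{sec:gen} gives a case where no smallness of the residual is needed.

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumptions~\ref{ass:f}--\ref{ass:first}, consider the equation
\begin{equation}\label{eq:sde}
\d Y_s=V(Y_s,\rho_s)\,\d s+\sqrt\theta\,\sum_av_a(Y_s,\rho_s)\Big[\big(R\circ S(\rho_s)\big)^{1/2}\d B_s\Big]_a,\qquad\rho_s=\mathrm{Law}(Y_s),
\end{equation}
where $Y_0\sim\rho_0$ and $B$ is a standard Brownian motion in $\RR^m$.
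\begin{enumerate}[label=(\alph*)]
\item It has a unique maximal solution with stable marginals, defined on $[0,s^*)$ for some $s^*\in(0,\infty]$. Every $\rho_s$ is an interpolator. If $s^*<\infty$, then $\rho_s$ leaves every set $\Ss_\gamma$ before time $s^*$.
\item Let $T<s^*$, and let $k_n$ be integers with $\tau_nk_n\to\infty$ and $h_nk_n\to0$. Then GD-dropout satisfies
\[
\E\sup_{s\le T}\dist\big(\mu_{k_n+\lfloor s/h_n\rfloor},\rho_s\big)\longrightarrow0 .
\]
\item With the same notation and for each fixed $\ell$, the paths $(X^i_{k_n+\lfloor s/h_n\rfloor})_{s\le T}$, $i\le\ell$, converge jointly in law, in the Skorokhod space, to $\ell$ independent copies of $Y$.
\end{enumerate}
\end{theorem}

The proof occupies Section~\ref{sec:proof}. Table~\ref{tab:phases} places the result next to the phases of~\cite{cmy}. In their remaining nondegenerate phases $nq_n$ is bounded, and the two stages take place on the same time scale.

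\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Scaling & First stage~\cite{cmy} & After order $n/\theta_n$ steps (Theorem~\ref{thm:main})\\
\midrule
(I) $\tau>0$ & discrete-time jumps & penalty, curvature drift and diffusion\\
(II) $\tau=\theta=0$ & gradient flow of the loss & constrained gradient flow of the penalty\\
(III) $\tau=0<\theta$ & continuous-time jumps & penalty and diffusion, with $S=\Sigma$\\
\bottomrule
\end{tabular}
\caption{The two stages of dropout when $nq_n\to\infty$.}\label{tab:phases}
\end{table}

Three comments delimit the theorem.
\begin{enumerate}
\item The number of steps is of the same order as with a learning rate $1/n$. So the penalty does not become cheaper than in~\cite{cmy}. It does appear in any sufficiently long run with ordinary hyperparameters, and it comes with two other effects.
\item We do not describe what happens if the kernel degenerates or its top eigenvalue reaches $2/\tau$. In Section~\ref{sec:gen} neither occurs, and $s^*=\infty$.
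\item The training set is fixed and gradients are full-batch. Unbounded or nonsmooth units, such as ReLU, are not covered.
\end{enumerate}

\section{Qualitative properties of the long-time limits}

\subsection{The exact horizon of the equivalence with RaM}

In the next result the architecture may change with $n$. In particular it applies to ResNets of any depth and width, with $n$ equal to their product. The hypothesis concerns only RaM over bounded horizons.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Fix $\tau>0$ and $q\in(0,1)$, and let $f=f^n$ be a uniformly smooth family. Suppose that there is $\gamma>0$ such that, for every $\eta>0$,
\begin{equation}\label{eq:ramfits}
\lim_{k\to\infty}\liminf_{n\to\infty}\ \P\big(\tilde\mu_k\in\Ss_\gamma,\ P(\tilde\mu_k)\ge\gamma,\ |r(\tilde\mu_k)|\le\eta\big)=1 .
\end{equation}
Then, for any sequence of integers $J_n$,
\[
\max_{k\le J_n}|X^1_k-\tilde X^1_k|\to0\ \text{ in probability}\qquad\Longleftrightarrow\qquad J_n=o(n).
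\]
\end{theorem}

For two-layer networks $P(\mu)\ge\frac12|f(\mu)|^2$, so the condition on $P$ is automatic if $y\ne0$. The proof is in Section~\ref{sec:threshold}. It shows that RaM stays where the first stage left it, for all time.

\subsection{The three effects of dropout after interpolation}

The effect of dropout is split in~\cite{cmy} into a penalty, a propagation noise in the forward pass, and the masking of the gradient. All three can be seen in~\eqref{eq:coef}.

\paragraph{Penalty.}
Let $\Pi_\rho$ be the orthogonal projection of $L^2(\rho;\RR^p)$ onto $\{v_1,\dots,v_m\}^\perp$. Its range consists of the velocity fields that preserve the training outputs to first order.

\begin{proposition}\label{prop:penalty}
On $\Ss_\gamma$ we have $V=-\Pi_\rho\nabla\delta P+O(\alpha)$. Hence, while $\rho_s\in\Ss_\gamma$,
\[
\frac{\d}{\d s}P(\rho_s)=-\|\Pi_{\rho_s}\nabla\delta P\|^2_{L^2(\rho_s)}+O(\alpha).
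\]
The implied constants depend only on $f$ and $\gamma$.
\end{proposition}
\begin{proof}
We have $V^0=-\nabla\delta P+O(\tau)$ and $A=O(\theta)$. Therefore $(K\lambda)_a=-\int v_a\cdot\nabla\delta P\,\d\rho+O(\alpha)$. As $K$ is the Gram matrix of the $v_a$, this is the first claim. The second follows from $\frac{\d}{\d s}P(\rho_s)=\Gg P(\rho_s)$, see~\eqref{eq:chain}.
\end{proof}

In phase (II), the limit is thus the Wasserstein gradient flow of $P$ on the set of interpolators. It is the infinite-width counterpart of the flow in~\cite{ssp}. For a two-layer interpolator,
\[
P(\rho)=\tfrac12|y|^2+\int\tfrac12|\phi(x)-y|^2\,\d\rho(x).
\]
So each neuron is pushed to fit the data on its own, which gives a precise meaning to the prevention of co-adaptation. For deep networks, $P$ has the form of the Jacobian-based regularizer derived as an approximation in~\cite{wei}.

\paragraph{Propagation noise.}
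The forward noise has covariance $\eps_n\Sigma$, and it sustains fluctuations of the residual with covariance $\eps_n\Gamma$. These produce the second term of $V^0$. Since $\nabla\delta K_{ab}=D_av_b+D_bv_a$, that term equals
\[
-\frac\tau4\sum_{a,b}S_{ab}\nabla\delta K_{ab}-\frac\tau4\sum_{a,b}(\Lambda K-K\Lambda)_{ab}(D_av_b-D_bv_a).
\]
The first sum lowers a weighted trace of the tangent kernel, as label noise does~\cite{blanc,damian,lwa}. The second is a combination of Lie brackets, and it vanishes when $K$ and $\Sigma$ commute.

\paragraph{Masking.}
The Brownian term needs both the masking of the gradient and the forward noise. In an eigenbasis of $K$ with eigenvalues $K_a$, we have $S_{ab}=\Sigma_{ab}(K_a+K_b)/(K_a+K_b-\tau K_aK_b)$. The diffusion is therefore amplified when the top eigenvalue approaches $2/\tau$.

\subsection{A generalization benefit that RaM does not have}\label{sec:gen}

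Consider the network $z\mapsto\int\tanh(x\cdot z)\,\d\mu(x)$ on $\RR^d$. The training inputs $z_1,\dots,z_d$ form an orthonormal basis. The labels are $y_a=\tanh(x^*\cdot z_a)$ for a teacher $x^*\ne0$. The initial weights are i.i.d.\ with a law $\nu_0$ that has a density and compact support. The test error is
\[
\Rr(\mu)=\E_{z\sim\mathcal N(0,I/d)}\Big(\int\tanh(x\cdot z)\,\d\mu(x)-\tanh(x^*\cdot z)\Big)^2 .
\]

\begin{theorem}[Separation in test error]\label{thm:gen}
Fix $q\in(0,1)$. There are $c,C>0$, depending only on $q$, $\nu_0$ and the data, such that the following holds for every constant learning rate $\tau\in(0,q/4]$.
\begin{enumerate}[label=(\roman*)]
\item For every sequence $J_n\to\infty$, RaM satisfies $\liminf_n\E\Rr(\tilde\mu_{J_n})\ge c$. The same bound holds for GD. It holds for dropout if, in addition, $J_n=o(n)$.
\item For every $T>0$ and $J_n=\lfloor Tn/\theta\rfloor$, dropout satisfies
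\[
\limsup_{n\to\infty}\ \frac1{J_n}\sum_{k<J_n}\E\Rr(\mu_k)\le\frac CT+2\tau\frac{1-q}q .
\]
\end{enumerate}
\end{theorem}

All three methods fit the training set in the first stage. With a small constant $\tau$, dropout goes on to reach an arbitrarily small test error, and the other two never do. The proof, in Section~\ref{sec:genproof}, shows that the neurons gather around $x^*$. Such condensation under dropout was reported in~\cite{zhangxu}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We take $n$ large and write $\eps=\eps_n$ and $h=h_n$. Constants do not depend on $n$ or on the positions of the units. By Assumption~\ref{ass:hp},
\[
\eps\to0,\qquad \frac1n\le\frac1{nq_n}\le C\eps,\qquad \frac{\tau_n}{q_n}\le C,\qquad \iota_n:=|\tau_n-\tau|+|\theta_n-\theta|\to0 .
\]
Sections~\ref{sec:prelim}--\ref{sec:avg} use only these facts and the smoothness constants. They therefore apply when $f$ and the observables range over uniformly smooth families.

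\subsection{Preliminaries}\label{sec:prelim}

To study one step, we fix a configuration $X=(X^i)$ with empirical measure $\mu$, drop the index $k$, and take expectations over the masks of that step. We set
\[
\eta^i_a=\zeta^i_a-1,\qquad \omega=|r(\mu)|+\sqrt\eps .
\]
Note that $\omega$ is bounded. The measure $\mu^a$ is far from $\mu$ in total variation, so we compare them one unit at a time.

\begin{lemma}[Effect of the masks]\label{lem:mask}
Let $\Phi$ be a smooth observable whose marked points are frozen. Let $I$ be a set of at most two units, and condition on their masks. Then:
\begin{enumerate}[label=(\roman*)]
\item $\|\Phi(\mu^a)-\Phi(\mu)\|_{L^\kappa}\le C_\kappa\sqrt\eps$ for every $\kappa<\infty$;
\item $\big\|\Phi(\mu^a)-\Phi(\mu)-\frac1n\sum_{j\notin I}\eta^j_a\,\delta\Phi(X^j,\mu)\big\|_{L^2}\le C\eps$;
\item if $I=\{i\}$ and $\zeta^i_a=1/q_n$, then
\[
\E\Phi(\mu^a)=\Phi(\mu)+\eps\,\delta\Phi(X^i,\mu)+\frac\eps2\int\delta^2\Phi(x,x,\mu)\,\d\mu(x)+O(\eps^{3/2}).
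\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Xi=1+\frac1n\sum_{j,b}|\eta^j_b|$. All exponential moments of $\Xi$ are bounded, because $|\eta^j_b|\le1+\zeta^j_b$ and
\[
\E\exp\Big(\frac tn\sum_{j\notin I}\zeta_b^j\Big)\le\exp\big(nq_n(e^{t/(nq_n)}-1)\big)\le C_t .
\]
Put $e_j=\eta^j_a/n$ for $j\notin I$ and $e_j=0$ for $j\in I$. Since $|\eta^j_a|/n\le C\eps$, we have $\sum_je_j^2\le C\eps\Xi$ and $\sum_j|e_j|^3\le C\eps^2\Xi$. The measures $\mu^{(j)}=\mu+\sum_{l\le j}e_l\delta_{X^l}$ are nonnegative and have mass at most $\Xi$. Taylor's formula along each increment gives
\begin{equation}\label{eq:telescope}
\Phi(\mu^{(j)})-\Phi(\mu)=\sum_{l\le j}e_l\,\delta\Phi(X^l,\mu^{(l-1)})+\frac12\sum_{l\le j}e_l^2\,\delta^2\Phi(X^l,X^l,\mu^{(l-1)})+O(\eps^2e^{C\Xi}).
\end{equation}
The second sum is $O(\eps e^{C\Xi})$, and so is $\Phi(\mu^a)-\Phi(\mu^{(n)})$. The first sum is a martingale with square function $O(\sqrt\eps\,e^{C\Xi})$. Burkholder's inequality gives (i), both for $\mu^a$ and for every $\mu^{(j)}$.

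Now replace $\mu^{(l-1)}$ by $\mu$ in the first sum. By orthogonality of martingale increments and by (i) for $\delta\Phi$, the error has second moment at most $C\eps\sum_l\E e_l^2\le C\eps^2$. This gives (ii).

For (iii), take expectations in~\eqref{eq:telescope} with $j=n$. The first sum is centered. In the second, for $l\ne i$, the variable $e_l$ is independent of $\mu^{(l-1)}$ and $\E e_l^2=\eps/n$. By (i) for $\delta^2\Phi$, this sum gives the integral in (iii) up to $O(\eps^{3/2})$. Finally $\mu^a=\mu^{(n)}+\eps\delta_{X^i}$, and by (i) for $\delta\Phi$ this last increment contributes $\eps\,\delta\Phi(X^i,\mu)+O(\eps^{3/2})$.
\end{proof}

\subsection{A one-step expansion}

From now on, an observable with $\ell$ marked points is evaluated at $(X^1,\dots,X^\ell,\mu)$, and $\Delta\Psi$ denotes its increment over one step of~\eqref{eq:dropout}. We call $\Psi$ \emph{admissible} if it is the sum of a smooth observable and a linear function of the marked points. We write $\approx$ for equality up to $O\big(\tau_n(\omega^3+\iota_n\omega^2)\big)$. Define
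\begin{gather*}
H_{ab}=D_aD_b-D_{D_av_b},\qquad Q_{ab}=\tau H_{ab}+\theta R_{ab}L_{v_a\otimes v_b},\\
\bar v=\nabla\delta P+\sum_a\beta_av_a,\qquad\beta_a=\frac12\int\delta^2f_a(x,x,\mu)\,\d\mu(x).
\end{gather*}

\begin{lemma}\label{lem:step}
The increments $\Delta^i$ of the units satisfy $\E|\Delta^i|^\kappa\le C_\kappa\tau_n\omega^\kappa$ for $\kappa\ge1$. For every admissible $\Psi$, the matrix $H\Psi$ is symmetric and
\begin{equation}\label{eq:step}
\E\Delta\Psi\approx\tau_n\Big[-\sum_ar_aD_a\Psi-\eps D_{\bar v}\Psi+\frac12(rr^\top+\eps\Sigma):Q\Psi\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $W_a=r_av_a$, so that $\Delta^i=-\tau_n\sum_a\zeta^i_aW_a(X^i,\mu^a)$. Conditionally on the masks of unit $i$, Lemma~\ref{lem:mask}(i) gives $\|W_a(X^i,\mu^a)\|_{L^\kappa}\le C\omega$. Also $\E(\tau_n\zeta^i_a)^\kappa=\tau_n(\tau_n/q_n)^{\kappa-1}\le C\tau_n$. This proves the moment bound.

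\emph{Step 1: first moments.} By the product rule,
\begin{align*}
\delta W_a(x,x')&=\phi_a(x')v_a(x)+O(|r|),\\
\delta^2W_a(x,x',x')&=\delta^2f_a(x',x')v_a(x)+2\phi_a(x')\,\delta v_a(x,x')+O(|r|).
\end{align*}
The function $\delta^2f_a(x,x')$ is symmetric, being a mixed partial derivative of $(s,t)\mapsto f_a(\mu+s\delta_x+t\delta_{x'})$. Hence
\[
\nabla\delta P(x)=\sum_a\Big[\phi_a(x)v_a(x)+\int\phi_a(x')\,\delta v_a(x,x')\,\d\mu(x')\Big].
\]
We have $\E[\zeta^i_aW_a(X^i,\mu^a)]=\E[W_a(X^i,\mu^a)\mid\zeta^i_a=1/q_n]$. Lemma~\ref{lem:mask}(iii) therefore yields
\begin{equation}\label{eq:m1}
\E\Delta^i=-\tau_n\sum_ar_av_a(X^i)-\tau_n\eps\,\bar v(X^i)+O(\tau_n\omega^3).
\end{equation}

\emph{Step 2: second moments.} Condition on the masks of $I=\{i,j\}$, where $i=j$ is allowed. By Lemma~\ref{lem:mask}(ii),
\[
W_a(X^i,\mu^a)=(r_a+\xi_a)v_a(X^i)+O_{L^2}(\omega^2),\qquad\xi_a=\frac1n\sum_{l\notin I}\eta^l_a\phi_a(X^l),
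\]
and likewise for $j$. Here $\E\xi_a=0$ and $\E\xi_a\xi_b=\eps\Sigma_{ab}+O(\eps/n)$. Moreover $\tau_n^2\E[\zeta^i_a\zeta^j_b]=\tau_n(\tau_n+\theta_nR_{ab}\mathbf 1_{i=j})$. It follows that
\begin{equation}\label{eq:m2}
\E[\Delta^i\otimes\Delta^j]\approx\tau_n\sum_{a,b}(\tau+\theta R_{ab}\mathbf 1_{i=j})(r_ar_b+\eps\Sigma_{ab})\,v_a(X^i)\otimes v_b(X^j).
\end{equation}

\emph{Step 3: Taylor expansion.} Regard $\Psi$ as a function $\Psi^n$ of $X\in(\RR^p)^n$. Its partial gradients are
\[
\partial_i\Psi^n=\mathbf 1_{i\le\ell}\nabla_{x_i}\Psi+\tfrac1n\nabla\delta\Psi(X^i).
\]
Put $\pi_i=1$ for $i\le\ell$ and $\pi_i=1/n$ otherwise, so that $\sum_i\pi_i\le\ell+1$. Iterating the last formula, a derivative of $\Psi^n$ of order $1$, $2$ or $3$ is bounded by $C\prod\pi_i$, where the product runs over the \emph{distinct} units involved. By H\"older's inequality, the third-order Taylor remainder is at most $C\sum_i\pi_i|\Delta^i|^3$. Its expectation is $O(\tau_n\omega^3)$. The same bounds allow us to sum the errors in~\eqref{eq:m1} and~\eqref{eq:m2}. It remains to insert the identities
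\begin{gather*}
\sum_i\partial_i\Psi^n\cdot v(X^i)=D_v\Psi,\qquad \sum_{i,j}\partial_i\partial_j\Psi^n:v_a(X^i)\otimes v_b(X^j)=H_{ab}\Psi,\\
\sum_i\partial_i^2\Psi^n:v_a(X^i)\otimes v_b(X^i)=L_{v_a\otimes v_b}\Psi+O(1/n).
\end{gather*}
The first and third come from the formula for $\partial_i\Psi^n$. The second is obtained by applying the first twice, and it shows that $H\Psi$ is symmetric.
\end{proof}

\subsection{Control of the residual}

Fix $\gamma>0$, and write $r^+$ for the residual after one step.

\begin{lemma}\label{lem:res}
There are $c,\bar r>0$ such that, if $\mu\in\Ss_\gamma$ and $|r|\le\bar r$, then
\begin{equation}\label{eq:contract}
\E|r^+|^\kappa\le(1-c\tau_n)|r|^\kappa+C\tau_n\eps^{\kappa/2},\qquad\kappa\in\{2,3\}.
\end{equation}
For a step of RaM or GD, we have instead $\E|r^+|\le(1-c\tau_n)|r|$.
\end{lemma}

\begin{proof}
By Taylor's formula,
\[
r_b^+=r_b-\tau_n\sum_a\Phi_{ab}(\mu^a)+O\Big(\frac1n\sum_i|\Delta^i|^2\Big),\qquad\Phi_{ab}(\nu)=\int v_b(x,\mu)\cdot W_a(x,\nu)\,\d\nu(x).
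\]
With $\mu$ frozen, $\Phi_{ab}$ is smooth in $\nu$, uniformly in $\mu$. By Lemma~\ref{lem:mask}(i), $\Phi_{ab}(\mu^a)=K_{ab}r_a+O_{L^3}(\sqrt\eps)$. Since $(\tau_n\zeta^i_a)^2\le C\tau_n\zeta^i_a$, we also have
\[
\frac1n\sum_i|\Delta^i|^2\le C\tau_ne^{C\Xi}\sum_ar_a(\mu^a)^2=O_{L^3}(\tau_n\omega^2).
\]
On $\Ss_\gamma$ the matrix $K$ is bounded, and $\|I-\tau_nK\|\le1-2c\tau_n$ for some $c>0$ and all large $n$. Thus, if $\bar r$ is small enough,
\[
\|r^+\|_{L^3}\le(1-2c\tau_n)|r|+C\tau_n(\sqrt\eps+|r|^2)\le(1-c\tau_n)|r|+c\tau_n\cdot C'\sqrt\eps .
\]
The right-hand side is a convex combination, so~\eqref{eq:contract} follows from the convexity of $t\mapsto t^\kappa$.

For RaM, $\Phi_{ab}(\mu^a)$ is replaced by $r_a\int v_a(x,\mu)\cdot v_b(x,\mu)\,\d\mu^a(x)$, and $r_a(\mu^a)$ by $r_a$. The same computation gives
\begin{equation}\label{eq:ramstep}
r^+=(I-\tau_nK)r+O_{L^3}(\tau_n\sqrt\eps\,|r|)+O(\tau_n\Xi|r|^2),
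\end{equation}
which implies the last claim. For GD the middle term is absent.
\end{proof}

We now return to the process, with $r_k=r(\mu_k)$ and $\omega_k=|r_k|+\sqrt\eps$. In this subsection and the next, time is counted from a step at which
\begin{equation}\label{eq:start}
r_0\to0\ \text{ in probability},\qquad\P(\mu_0\in\Ss_{2\gamma})\to1 .
\end{equation}
Given $T>0$, define the stopping time
\[
N=\lfloor T/h\rfloor\wedge\inf\{k:\mu_k\notin\Ss_\gamma\ \text{ or }\ |r_k|>\bar r\}.
\]

\begin{corollary}\label{cor:res}
Assume~\eqref{eq:start}.
\begin{enumerate}[label=(\roman*)]
\item For dropout, $\E\max_{k\le N}|r_k|\to0$ and $\E\sum_{k<N}\tau_n\omega_k^3\to0$. Moreover, uniformly over stopping times $N_1\le N_2\le N$,
\begin{equation}\label{eq:qv}
\E\sum_{N_1\le k<N_2}\tau_n\omega_k^2\le Ch\,\E(N_2-N_1)+o(1).
\end{equation}
\item For RaM or GD, both $\sup_{k\ge0}|\tilde X^1_k-\tilde X^1_0|$ and $\sup_{k\ge0}\dist(\tilde\mu_k,\tilde\mu_0)$ tend to $0$ in probability.
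\end{enumerate}
\end{corollary}

\begin{proof}
(i) By~\eqref{eq:contract}, the process $|r_{k\wedge N}|^3+C\tau_n\eps^{3/2}(\lfloor T/h\rfloor-k\wedge N)$ is a nonnegative supermartingale. Its initial mean is at most $\E|r_0|^3+CT\sqrt\eps\to0$. The maximal inequality and the boundedness of $r$ give the first claim. Summing~\eqref{eq:contract} between $N_1$ and $N_2$ gives
\[
\E\sum_{N_1\le k<N_2}\tau_n\omega_k^\kappa\le C\,\E|r_{N_1}|^\kappa+C\eps^{\kappa/2-1}h\,\E(N_2-N_1).
\]
The cases $\kappa=3$ and $\kappa=2$ yield the other two claims.

(ii) Let $\tilde N\le\infty$ be the first step with $\tilde\mu_k\notin\Ss_\gamma$ or $|r(\tilde\mu_k)|>\bar r$. Lemma~\ref{lem:res} gives $\E\sum_{k<\tilde N}\tau_n|r(\tilde\mu_k)|\le C\E|r_0|\to0$. The conditional mean length of a unit's step is at most $C\tau_n|r(\tilde\mu_k)|$. So the expected length of each trajectory up to $\tilde N$ tends to $0$, uniformly over units. Hence $\E\sup_{k\le\tilde N}\dist(\tilde\mu_k,\tilde\mu_0)\to0$. Since $K$ and $r$ are Lipschitz, \eqref{eq:start} then implies $\P(\tilde N<\infty)\to0$.
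\end{proof}

\subsection{Averaging out the residual}\label{sec:avg}

Choose a smooth cutoff $\vartheta(K)\in[0,1]$ with compact support in $\{K\succ0,\ \tau K\prec2I\}$. Take it equal to $1$ near a compact set that contains the kernels of all measures in $\Ss_\gamma$. Replace $K^{-1}$ by $\vartheta(K)K^{-1}$ and $\Ly^{-1}$ by $\vartheta(K)\Ly^{-1}$. All quantities in~\eqref{eq:S} and~\eqref{eq:coef}, with $S=K\Lambda+\Lambda K$, then become smooth observables. We still have $S\succeq0$, and nothing changes near $\Ss_\gamma$. We refer to these as the \emph{truncated} coefficients.

\begin{proposition}[Averaging]\label{prop:avg}
Assume~\eqref{eq:start} and let $\Psi$ be admissible. Its values along GD-dropout satisfy, for $k\le N$,
\begin{equation}\label{eq:avg}
\Psi_k=\Psi_0+h\sum_{j<k}(\Gg\Psi)_j+M_k+Z_k .
\end{equation}
Here $\E\max_{k\le N}|Z_k|\to0$, and $(M_{k\wedge N})$ is a martingale started at $0$ whose increments have conditional variance at most $C\tau_n\omega_k^2$. If $\Psi$ has no marked point, then $\E\max_{k\le N}M_k^2\to0$.
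\end{proposition}

\begin{proof}
We construct an admissible $\hat\Psi=\Psi+O(|r|)$ such that $\E\Delta\hat\Psi\approx h\,\Gg\Psi$ on $\Ss_\gamma$. All identities below hold near $\Ss_\gamma$. We use repeatedly that $D_v$ obeys the Leibniz rule, and that $L_A$ obeys it whenever one of the two factors has no marked point.

\emph{Step 1: the linear corrector.} Set
\[
c=K^{-1}(D_a\Psi)_a,\qquad\Psi'=\Psi-r\cdot c,\qquad G_{ab}=D_ac_b .
\]
Since $D_ar_b=K_{ab}$,
\begin{equation}\label{eq:Da}
D_a\Psi'=-\sum_bG_{ab}r_b .
\end{equation}
Let $E$ be the symmetric part of the matrix $G+\frac12Q\Psi'$. By~\eqref{eq:Da}, the part $\sum_a\beta_av_a$ of $\bar v$ contributes $O(|r|)$ to $D_{\bar v}\Psi'$. So Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:c1}
\E\Delta\Psi'\approx\tau_n\,r^\top Er+h\big[\tfrac12\Sigma:Q\Psi'-D_{\nabla\delta P}\Psi'\big].
\end{equation}

\emph{Step 2: the quadratic corrector.} Set $U=\Ly^{-1}E$ and $\Psi''=r^\top Ur$. Then
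\[
D_a\Psi''=2(KUr)_a+O(|r|^2),\qquad H\Psi''=2KUK+O(|r|),
\]
while $D_{\bar v}\Psi''$ and $L_{v_a\otimes v_b}\Psi''$ are $O(|r|)$. By Lemma~\ref{lem:step},
\[
\E\Delta\Psi''\approx-\tau_n\,r^\top(\Ly U)r+h\,U:(\tau K\Sigma K).
\]
The operator $\Ly$ commutes with multiplication by $K$ on either side, so $\tau K\Sigma K=\Ly\Gamma$. Since $\Ly$ is self-adjoint, $U:\Ly\Gamma=E:\Gamma$. Let $\hat\Psi=\Psi'+\Psi''$. Adding~\eqref{eq:c1}, the terms $r^\top Er$ cancel and we obtain
\begin{equation}\label{eq:c2}
\E\Delta\hat\Psi\approx h\big[\Gamma:G+\tfrac12S:Q\Psi'-D_{\nabla\delta P}\Psi'\big].
\end{equation}

\emph{Step 3: identification of the generator.} Differentiating~\eqref{eq:Da} gives
\[
H_{ab}\Psi'+D_{D_av_b}\Psi'=D_aD_b\Psi'=-\sum_eK_{ae}G_{be}+O(|r|).
\]
Multiply by $\tau(\Lambda K)_{ab}$ and sum over $a,b$. The right-hand side becomes $-\Gamma:G+O(|r|)$. On the left, $H\Psi'$ is symmetric and the symmetric part of $\Lambda K$ is $S/2$. Therefore
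\[
\Gamma:G+\frac\tau2S:H\Psi'=-\tau\sum_{a,b}(\Lambda K)_{ab}D_{D_av_b}\Psi'+O(|r|).
\]
This identity removes $H$ from~\eqref{eq:c2}, and with it the noise common to all units. Up to $O(|r|)$, the bracket in~\eqref{eq:c2} equals $\Gg^0\Psi'$, where $\Gg^0=D_{V^0}+\frac12L_A$. By the Leibniz rule,
\[
\Gg^0\Psi'=\Gg^0\Psi-c\cdot\Gg^0f+O(|r|)=\Gg^0\Psi-\sum_a\lambda_aD_a\Psi+O(|r|)=\Gg\Psi+O(|r|).
\]
As $h|r|\le\tau_n\omega^3$, we have shown that $\E\Delta\hat\Psi\approx h\,\Gg\Psi$.

\emph{Step 4: summation.} Let $M$ be the martingale in the Doob decomposition of $(\hat\Psi_{k\wedge N})$. Then~\eqref{eq:avg} holds with
\[
\max_{k\le N}|Z_k|\le C\max_{k\le N}|r_k|+C\sum_{k<N}\tau_n(\omega_k^3+\iota_n\omega_k^2).
\]
The expectation of the right-hand side tends to $0$ by Corollary~\ref{cor:res}(i). The variance bound follows from $|\Delta\hat\Psi|\le C\sum_i\pi_i|\Delta^i|$ and Lemma~\ref{lem:step}.

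Suppose finally that $\Psi$ has no marked point. Apply~\eqref{eq:step} to both terms of $\E(\Delta\hat\Psi)^2=\E\Delta(\hat\Psi^2)-2\hat\Psi\,\E\Delta\hat\Psi$. Every operator that obeys the Leibniz rule drops out, and we are left with
\[
\E(\Delta\hat\Psi)^2\approx\tau_n\tau\sum_{a,b}(r_ar_b+\eps\Sigma_{ab})\,D_a\hat\Psi\,D_b\hat\Psi\approx0,
\]
because $D_a\hat\Psi=O(|r|)$. Summing over $k<N$ and using Doob's inequality gives $\E\max_{k\leq N}M_k^2\to0$.
\end{proof}

\subsection{The limit process: well-posedness}\label{sec:wp}

We prove part (a). Take $\gamma$ with $\rho_0\in\Ss_{2\gamma}$, use the truncated coefficients, and write
\[
\Gg[\nu]\psi=V(\cdot,\nu)\cdot\nabla\psi+\tfrac12A(\cdot,\nu):\nabla^2\psi .
\]

\begin{proposition}\label{prop:wp}
On every interval $[0,T]$, there is a unique continuous curve of probability measures such that
\begin{equation}\label{eq:fp}
\int\psi\,\d\rho_t=\int\psi\,\d\rho_0+\int_0^t\!\!\int\Gg[\rho_s]\psi\,\d\rho_s\,\d s\qquad\text{for all }\psi\in C_c^\infty .
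\end{equation}
It is the curve of marginals of the unique solution of the truncated equation~\eqref{eq:sde}.
\end{proposition}

\begin{proof}
The square root in~\eqref{eq:sde} need not be Lipschitz in the measure, so we argue by duality. Freeze a continuous curve $\nu$ in the coefficients of~\eqref{eq:sde}. They become continuous in time, with spatial derivatives of all orders bounded independently of $\nu$. The resulting SDE has a unique solution, whose marginals we call $\rho^\nu$.

We use the following classical fact about such coefficients, which requires no ellipticity~\cite[Section~3.2]{sv}. For $\psi\in C_b^\infty$, the function $\psi_s(x)=\E[\psi(Y_t)\mid Y_s=x]$ has bounded spatial derivatives of all orders, solves $\partial_s\psi_s+\Gg[\nu_s]\psi_s=0$, and satisfies $\|\psi_s\|_{C^2}\le C\|\psi\|_{C^2}$.

Let $\rho'$ be any continuous solution of~\eqref{eq:fp} in which $\Gg[\rho_s]$ is replaced by $\Gg[\nu'_s]$, for another continuous curve $\nu'$. By spatial cutoff and discretization in time, this equation extends to the test function $\psi_s$. We get
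\[
\int\psi\,\d(\rho'_t-\rho^\nu_t)=\int_0^t\!\!\int(\Gg[\nu'_s]-\Gg[\nu_s])\psi_s\,\d\rho'_s\,\d s .
\]
Since $V$ and $A$ are Lipschitz for $\dist$, uniformly in $x$,
\[
\dist(\rho'_t,\rho_t^\nu)\le C\int_0^t\dist(\nu'_s,\nu_s)\,\d s .
\]
With $\rho'=\rho^{\nu'}$, Picard iteration gives a unique fixed point $\rho$ of $\nu\mapsto\rho^\nu$. With $\nu=\rho$ and $\nu'=\rho'$, Gr\"onwall's lemma gives uniqueness in~\eqref{eq:fp}.
\end{proof}

By uniqueness, the solutions obtained with $\gamma$ and with any smaller constant agree until they leave $\Ss_\gamma$. Letting $\gamma\downarrow0$ defines the maximal solution and the time $s^*>0$. If $s^*$ were finite and the solution stayed in some $\Ss_\gamma$, the truncation at $\gamma/2$ would extend it.

Let now $\Psi$ be smooth without marked points. Apply~\eqref{eq:flat} between $\rho_s$ and $\rho_{s+t}$, use~\eqref{eq:fp} on the inner integral, divide by $t$ and let $t\to0$. This gives
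\begin{equation}\label{eq:chain}
\frac{\d}{\d s}\Psi(\rho_s)=\Gg\Psi(\rho_s).
\end{equation}
Since $\Gg f=0$ at stable measures, $f(\rho_s)=y$ for all $s<s^*$. This proves (a).

\subsection{Proof of the mean-field limit}

\paragraph{Step 1: choice of the time origin.}
By Assumption~\ref{ass:first} and a diagonal argument, there are $k_n'\le k_n$ with $\E\dist(\mu_{k'_n},\rho_0)\to0$. It is enough to prove (b) and (c) for $k_n'$ and every $T<s^*$, because $h(k_n-k_n')\to0$ and the limits are continuous in time. We count steps from $k'_n$. Choose $\gamma$ such that $\rho_s\in\Ss_{3\gamma}$ for $s\le T$. Then~\eqref{eq:start} holds. Put
\[
s_n=hN,\qquad\bar\mu^n_s=\mu_{\lfloor s/h\rfloor\wedge N},\qquad\bar X^i_s=X^i_{\lfloor s/h\rfloor\wedge N}.
\]

\paragraph{Step 2: the empirical measure.}
For $\psi\in C_b^\infty$, Proposition~\ref{prop:avg} applied to $\Psi(\mu)=\int\psi\,\d\mu$ gives
\begin{equation}\label{eq:defect}
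\sup_{t\le T}\Big|\int\psi\,\d(\bar\mu^n_t-\rho_0)-\int_0^{t\wedge s_n}\!\!\int\Gg[\bar\mu^n_s]\psi\,\d\bar\mu^n_s\,\d s\Big|\to0\quad\text{in probability}.
\end{equation}
Take a countable subset of $C_c^\infty$ that is dense in it for the $C^2$ norm. Add the functions $\psi_j(x)=\psi_1(x/j)$, $j\geq1$, where $\psi_1\in[0,1]$ is smooth, vanishes on $\{|x|\le1\}$ and equals $1$ on $\{|x|\ge2\}$. Any subsequence has a further subsequence along which~\eqref{eq:defect} holds almost surely for all these functions. Fix an outcome for which it does.

Since $\|\Gg[\nu]\psi_j\|_\infty\le C/j$,
\[
\limsup_n\,\sup_{t\le T}\bar\mu^n_t(|x|\ge2j)\le\rho_0(|x|\ge j)+C/j .
\]
Also, by~\eqref{eq:defect}, each function $t\mapsto\int\psi\,\d\bar\mu^n_t$ is within $o(1)$ of a function with Lipschitz constant $C\|\psi\|_{C^2}$. By the Arzel\`a--Ascoli argument, $(s_n,\bar\mu^n)$ is relatively compact for uniform convergence in $\dist$. Every limit point $(s_\infty,\nu)$ is a continuous curve of probability measures that solves~\eqref{eq:fp} up to $s_\infty$ and is constant afterwards. By Proposition~\ref{prop:wp}, $\nu_t=\rho_{t\wedge s_\infty}$. Therefore, along the whole sequence,
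\[
\sup_{t\le T}\dist(\bar\mu^n_t,\rho_{t\wedge s_n})\to0\quad\text{in probability}.
\]
In particular $\mu_N\in\Ss_\gamma$ with probability tending to one, and $|r_N|\le\bar r$ with probability tending to one by Corollary~\ref{cor:res}. Thus $\P(N=\lfloor T/h\rfloor)\to1$. As $\dist$ is bounded, (b) follows.

\paragraph{Step 3: trajectories.}
The units are exchangeable and $\mu_0\to\rho_0$ in probability. Hence $(\bar X^1_0,\dots,\bar X^\ell_0)$ converges in law to $\rho_0^{\otimes\ell}$~\cite[Proposition~2.2]{sznitman}.

Apply Proposition~\ref{prop:avg} to a coordinate of a marked point. It writes this coordinate of $\bar X^i$ as its initial value, plus a process with increments $O(h)$, plus a martingale, plus a uniformly negligible term. By~\eqref{eq:qv}, the increment of the martingale between two stopping times at most $t$ apart in slow time has second moment at most $Ct+o(1)$. Aldous's criterion~\cite[Theorem~16.10]{billingsley} gives tightness. All limit points have continuous paths, because
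\[
\E\sum_{k<N}|X^i_{k+1}-X^i_k|^3\le C\,\E\sum_{k<N}\tau_n\omega_k^3\to0 .
\]

Finally, apply Proposition~\ref{prop:avg} to $\psi\in C_c^\infty((\RR^p)^\ell)$, and let $\Gg^{(i)}[\nu]$ act on the $i$-th variable. By Step 2, the process
\[
\psi(\bar X^1_t,\dots,\bar X^\ell_t)-\int_0^t\sum_{i\le\ell}\Gg^{(i)}[\rho_s]\psi(\bar X^1_s,\dots,\bar X^\ell_s)\,\d s
\]
differs from a martingale by a term whose supremum tends to $0$ in $L^1$. So every limit point solves the martingale problem for $\ell$ independent copies of~\eqref{eq:sde}, with the curve $\rho$ frozen. The coefficients of this SDE are bounded and Lipschitz in space, so the problem has a unique solution. This proves (c).\qed

\section{Proofs of Theorems~\ref{thm:threshold} and~\ref{thm:gen}}

In this section $\tau>0$ and $q\in(0,1)$ are constant. The masks are then bounded, and $h=\theta/n$.

\subsection{The first stage}

Parts (i) and (ii) of the next lemma are the bounded-horizon results of~\cite{cmy,mc}, in the form that we need.

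\begin{lemma}\label{lem:first}
\begin{enumerate}[label=(\roman*)]
\item For a uniformly smooth family $f^n$, we have $\E|X^1_k-\tilde X^1_k|\le C_k/\sqrt n$.
\item Suppose that $f$ is fixed and that $\mu_0\to\nu_0$ in probability. Then $\mu_k$ and $\tilde\mu_k$ converge in probability to $\nu_k=\mathrm{Law}(Y_k)$, where $Y_0\sim\nu_0$ and
\begin{equation}\label{eq:firstlimit}
Y_{k+1}=Y_k-\tau\sum_a\zeta_{k,a}\,r_a(\nu_k)\,v_a(Y_k,\nu_k)
\end{equation}
with independent masks at each step. The same holds for GD, with $\zeta\equiv1$.
\item Suppose that, with probability tending to one, $\mu_0\in\Ss_{2\gamma}$ and $|r(\mu_0)|$ is below a small constant that depends on $\gamma,\tau,q$ and the smoothness constants. Then Assumption~\ref{ass:first} holds in the setting of (ii). In the setting of (i), \eqref{eq:ramfits} holds if also $\P(P(\mu_0)\ge2\gamma)\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
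(i) Let $e_k=\E|X^1_k-\tilde X^1_k|$. By exchangeability, $\E\dist(\mu_k,\tilde\mu_k)\le Ce_k$. Lemma~\ref{lem:mask}(i) and the Lipschitz continuity of $W_a$ give $e_{k+1}\le C(e_k+\sqrt\eps)$, and $e_0=0$.

(ii) Given the past, the new positions under RaM or GD are independent. So for $\psi\in C_b^\infty$ the conditional variance of $\int\psi\,\d\tilde\mu_{k+1}$ is $O(1/n)$. Its conditional mean is a continuous function of $\tilde\mu_k$, which takes the value $\int\psi\,\d\nu_{k+1}$ at $\nu_k$. We conclude by induction, and by (i) for dropout.

(iii) We have $\dist(\tilde\mu_{k+1},\tilde\mu_k)\le C|r(\tilde\mu_k)|$. Combine this with~\eqref{eq:ramstep}, in which $\Xi$ is now bounded. By induction, over any fixed number of steps and with probability tending to one,
\[
|r(\tilde\mu_k)|\le(1-c\tau)^k|r(\mu_0)|,\qquad\dist(\tilde\mu_k,\mu_0)\le C'|r(\mu_0)|,\qquad\tilde\mu_k\in\Ss_\gamma,
\]
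with $c$ and $C'$ independent of $k$. Since $P$ is Lipschitz, this gives~\eqref{eq:ramfits}. In the setting of (ii), it shows that $(\nu_k)$ is a Cauchy sequence whose limit is an interpolator in $\Ss_\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{sec:threshold}

By Lemma~\ref{lem:first}(i), by~\eqref{eq:ramfits} and by a diagonal argument, there is a sequence $k_n\to\infty$ with $k_n=o(n)$ that has two properties. First, $\E\max_{k\le k_n}|X^1_k-\tilde X^1_k|\to0$. Second, after dividing $\gamma$ by $4$, both processes satisfy~\eqref{eq:start} at step $k_n$, and $P(\mu_{k_n})\ge2\gamma$ with probability tending to one. We count steps from $k_n$. By Corollary~\ref{cor:res}(ii), $\sup_k|\tilde X^1_k-\tilde X^1_0|\to0$ in probability. It remains to decide when $X^1$ moves.

Apply Proposition~\ref{prop:avg} to $K_{ab}$ and to $P$. Up to time $N$, these quantities vary by at most $CT$ plus a term that tends to $0$ in probability, with $C$ independent of $T$. So for all small enough $T$, with probability tending to one,
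\begin{equation}\label{eq:noexit}
N=\lfloor T/h\rfloor\qquad\text{and}\qquad P(\mu_k)\ge\gamma\ \text{ for all }k\le N .
\end{equation}

\emph{Sufficiency.} Apply Proposition~\ref{prop:avg} to the coordinates of $X^1$. With~\eqref{eq:qv} and Doob's inequality, it gives
\[
\limsup_n\E\max_{k\le N}|X^1_k-X^1_0|\le C(T+\sqrt T).
\]
If $J_n=o(n)$, then $J_n\le\lfloor T/h\rfloor$ eventually, for every $T>0$. Letting $T\to0$ proves the convergence.

\emph{Necessity.} Suppose that the convergence holds and that $J_n\ge cn$ along a subsequence. Then, along this subsequence and for a small fixed $T$, we have $\max_{k\le N}|X^1_k-X^1_0|\to0$ in probability. Conditionally on the starting configuration, apply Proposition~\ref{prop:avg} to
\[
\Psi(x)=1-\exp(-|x-X^1_0|^2).
\]
These functions form a uniformly smooth family. Uniformly in $k\le N$, the bounded quantities $\Psi_k$ and $(\Gg\Psi)_k-\tr A(X^1_k,\mu_k)$ tend to $0$ in probability. Taking expectations in~\eqref{eq:avg} at $k=N$, and then using exchangeability, we find
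\[
\E\Big[h\sum_{k<N}\tr A(X^1_k,\mu_k)\Big]=\E\Big[h\sum_{k<N}\theta\,(R\circ S(\mu_k)):K(\mu_k)\Big]\longrightarrow0 .
\]
On $\Ss_\gamma$, however, $(R\circ S):K\ge\gamma\tr S\ge2\gamma P$. By~\eqref{eq:noexit}, the lower limit of the last expectation is at least $2\theta\gamma^2T>0$. This is a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:gen}}\label{sec:genproof}

Write $\sigma=\tanh$ and $x_a=x\cdot z_a$. Then $v_a=\sigma'(x_a)z_a$, and $K$ is diagonal with entries $\int\sigma'(x_a)^2\,\d\mu\in(0,1]$. Since $\tau\le\alpha=\tau/q\le\frac14$, every probability measure is stable. The constants below do not depend on $\tau$.

\paragraph{Step 1: the first stage converges.}
Fix $a$. Let $w_k$ be the $a$-th coordinate of the chain~\eqref{eq:firstlimit}, and let $r_k=\E\sigma(w_k)-y_a\in[-2,2]$. Then $w_{k+1}=w_k-\tau\zeta_kr_k\sigma'(w_k)$. By the mean value theorem,
\[
r_{k+1}=\big(1-\tau\,\E[\zeta_k\sigma'(w_k)\sigma'(w'_k)]\big)\,r_k,\qquad|w'_k-w_k|\le\alpha|r_k|\le\tfrac12 .
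\]
The expectation lies in $[0,1]$, so $r_k$ keeps its sign. By symmetry we may suppose $r_k\ge0$. Then $w_k\le w_0\le C$. Let $\underline w$ solve $\sigma(\underline w)=(y_a-1)/2$. From $y_a\le\E\sigma(w_k)\le\sigma(\underline w)+2\P(w_k\ge\underline w)$ we get $\P(w_k\ge\underline w)\ge(1+y_a)/4$. Since $\zeta_k$ is independent of $w_k$, the expectation in the last display is at least some $c>0$. Hence
\begin{equation}\label{eq:summable}
|r_k|\le2(1-c\tau)^k,\qquad\sum_k\alpha|r_k|\le\frac2{cq}.
\end{equation}
So $Y_k$ converges almost surely. The law $\rho_0$ of its limit is a stable interpolator, supported in a ball that does not depend on $\tau$. By Lemma~\ref{lem:first}(ii), Assumption~\ref{ass:first} holds.

\paragraph{Step 2: the test error at the end of the first stage.}
Choose $a$ with $x^*_a\ne0$, say $x^*_a>0$. Run a second copy $\hat w_k$ of the recursion for $w_k$, with the same masks and an independent initial value. Since $|\sigma''|\le1$,
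\[
|w_{k+1}-\hat w_{k+1}|\ge(1-\alpha|r_k|)\,|w_k-\hat w_k|\ge e^{-2\alpha|r_k|}\,|w_k-\hat w_k| .
\]
As $\nu_0$ has a density, $\E|w_0-\hat w_0|>0$. By~\eqref{eq:summable} and the triangle inequality, $\int|x_a-x_a^*|\,\d\rho_0\ge c'$ for some $c'>0$ independent of $\tau$.

The probability measures on the ball of Step 1 that satisfy this inequality form a compact set, and $\Rr$ is continuous. We claim that $\Rr$ does not vanish on this set. If $\Rr(\mu)=0$, then by continuity in $z$ we have $\int\sigma(tx_a)\,\d\mu=\sigma(tx^*_a)$ for all $t\in\RR$. Letting $t\to\infty$ shows that $x_a>0$ almost surely. The terms of order $t$ and $t^3$ at $t=0$ give $\int x_a\,\d\mu=x^*_a$ and $\int x_a^3\,\d\mu=(x_a^*)^3$. By strict convexity of the cube on $(0,\infty)$, $x_a=x_a^*$ almost surely, which is excluded. Thus $\Rr(\rho_0)\ge c>0$, uniformly in $\tau$.

Let $J_n\to\infty$. By Lemma~\ref{lem:first}(ii) there are $k_n\le J_n$ such that $\tilde\mu_{k_n}\to\rho_0$ in probability. Corollary~\ref{cor:res}(ii) then gives $\tilde\mu_{J_n}\to\rho_0$. Steps 1 and 2 apply equally to GD, with $\zeta\equiv1$ and its own limit law. For dropout with $J_n=o(n)$, Theorem~\ref{thm:main}(b) with $k_n=J_n$ gives $\mu_{J_n}\to\rho_0$. This proves (i).

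\paragraph{Step 3: the slow dynamics.}
Fix any $a$, and let $w_s$ be the $a$-th coordinate of the solution of~\eqref{eq:sde}. Since $K$ is diagonal,
\[
S_{aa}=2(\Lambda K)_{aa}=\frac{2\Sigma_{aa}}{2-\tau K_{aa}}\le2 .
\]
Moreover $D_av_b=\mathbf 1_{a=b}\,\sigma'(x_a)\sigma''(x_a)z_a$. So, for a scalar Brownian motion $B$,
\[
\d w_s=-\sigma'(w_s)\Big[\sigma(w_s)+\lambda_a+\frac{\tau S_{aa}}2\sigma''(w_s)\Big]\d s+\sqrt{\theta S_{aa}}\;\sigma'(w_s)\,\d B_s .
\]
Here $\lambda_a$ and $S_{aa}$ are deterministic continuous functions of $s\in[0,s^*)$. Let $F(w)=\int_0^w\d t/\sigma'(t)$. This is the Lamperti transform, and also the dual variable in the mirror descent description of commuting parameterizations~\cite{lwla}. By It\^o's formula and $\tau+\theta=\alpha$,
\[
\d F(w_s)=-\big[\sigma_s(w_s)+\lambda_a\big]\d s+\sqrt{\theta S_{aa}}\,\d B_s,\qquad\sigma_s:=\sigma+\frac{\alpha S_{aa}}2\sigma'' .
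\]
The multiplier is now a translation, so it does not affect the variance:
\[
\frac{\d}{\d s}\Var F(w_s)=-2\Cov\big(F(w_s),\sigma_s(w_s)\big)+\theta S_{aa}.
\]
We have $\sigma'''=(6\sigma^2-2)\sigma'\ge-2\sigma'$ and $\alpha S_{aa}\le\frac12$. Hence $2\sigma_s-\sigma$ is nondecreasing, and its covariance with the increasing function $F$ is nonnegative. Using the constraint $\E\sigma(w_s)=\sigma(x_a^*)$ and then the Cauchy--Schwarz inequality,
\[
2\Cov\big(F(w_s),\sigma_s(w_s)\big)\ge\Cov\big(F(w_s),\sigma(w_s)\big)=\E\Big[\int_{x_a^*}^{w_s}\frac{\d t}{\sigma'(t)}\int_{x_a^*}^{w_s}\sigma'(t)\,\d t\Big]\ge\E(w_s-x^*_a)^2 .
\]
Therefore, for $T<s^*$,
\begin{equation}\label{eq:lyap}
\Var F(w_T)+\int_0^T\E(w_s-x^*_a)^2\,\d s\le\Var F(w_0)+2\theta T\le C+2\theta T .
\end{equation}
The last inequality uses the bound on the support of $\rho_0$ from Step 1.

\paragraph{Step 4: conclusion.}
Suppose that $s^*<\infty$. By~\eqref{eq:lyap}, $\Var F(w_s)$ is bounded on $[0,s^*)$. So is $\E F(w_s)$. Otherwise $w_s$ would tend to $\pm\infty$ in probability along a sequence of times, in contradiction with $\E\sigma(w_s)=y_a\in(-1,1)$. The laws of $w_s$ are thus tight, and $K_{aa}(\rho_s)$ is bounded below. This holds for each $a$, so $\rho_s$ stays in some $\Ss_\gamma$, which contradicts Theorem~\ref{thm:main}(a). Hence $s^*=\infty$.

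Since $\sigma$ is $1$-Lipschitz, Jensen's inequality gives $\Rr(\mu)\le\frac1d\int|x-x^*|^2\,\d\mu$. Averaging~\eqref{eq:lyap} over $a$, we obtain
\[
\frac1T\int_0^T\Rr(\rho_s)\,\d s\le\frac CT+2\theta .
\]
The function $\Rr$ is bounded and continuous. By Theorem~\ref{thm:main}(b) with $k_n=\lfloor\sqrt n\rfloor$, the average in (ii) converges to the left-hand side.\qed

\end{document}
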